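# Sequential existence theorems for systems of variational inclusion problems and submeasurable cardinals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of variational inclusion problems in locally convex spaces whose continuity and closedness hypotheses are tested on sequences only. The constraint maps are compact with closed convex values, and the inclusions satisfy a standard convexity condition. We prove that a solution exists if the underlying sets are metrizable, or weakly compact in Banach spaces, and the index set is not submeasurable. This covers every index set below the first weakly inaccessible cardinal. A mixed form of the result contains the existence theorem of Lin, Wang and Chuang. For compact metrizable sets we find the exact range of validity: all such systems indexed by $I$ are solvable if and only if $\min\{|I|,2^{\aleph_0}\}$ is not submeasurable. The associated bilevel problems are all solvable if and only if $|I|$ is less than the splitting number.

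**Keywords** Systems of variational inclusions · Sequentially closed multivalued map · Submeasurable cardinal · Fixed point · Bilevel problem

## 1 Introduction

Fix a nonempty index set $I$. For $i\in I$, let $X_i\subseteq E_i$ and $Y_i\subseteq E_i'$ be nonempty convex sets in real locally convex spaces, and let $Z_i$ be a topological vector space. Put $W=\prod_{i\in I}(X_i\times Y_i)$ and write its points as $w=(x,y)$. Given multivalued maps $A_i:W\multimap X_i$, $T_i:W\multimap Y_i$ and $G_i:W\times Y_i\multimap Z_i$, we consider the following problem.

(**SVIP**) Find $w=(x,y)\in W$ such that, for every $i\in I$, we have $x_i\in A_i(w)$, $y_i\in T_i(w)$, and $0\in G_i(w,v)$ for all $v\in T_i(w)$.

Let $\mathcal S$ be its solution set. Given an objective $f:W\multimap Z_0$ and an ordering cone $C_0\subseteq Z_0$, we also consider a bilevel problem.

(**BLP**) Find an efficient point of $f(\mathcal S)$ with respect to $C_0$.

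Following Lin [2], Lin, Wang and Chuang [1, Theorem 3.1] solved (SVIP) for compact upper semicontinuous $A_i$, compact continuous $T_i$ and closed $G_i$, under convexity assumptions. Such problems were later placed in the framework of variational relations [3,4]. The convexity of the auxiliary solution sets assumed in [1] can be avoided by the method of Shafer and Sonnenschein [5]; see also [6]. He and Yannelis [7] replaced continuity in related equilibrium problems by a condition on neighborhoods of nonsolutions.

Since $I$ is arbitrary, $W$ need not be a sequential space even when all its factors are intervals. The hypotheses of [1] must therefore be checked on nets. We ask when sequences suffice. Call a system *sequential* if it satisfies (H1)–(H4) of Section 3. These are the compactness and convexity assumptions of [1], somewhat weakened, with every continuity and closedness assumption restricted to sequences. We prove the following.

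1. A sequential system is solvable if each $X_i$ and $Y_i$ is metrizable or weakly compact in a Banach space, and $I$ is not submeasurable. This is a case of Theorem 3.2, which also contains [1, Theorem 3.1].
2. All sequential systems with compact metrizable $X_i,Y_i$ are solvable if and only if $\min\{|I|,2^{\aleph_0}\}$ is not submeasurable (Theorem 3.3). For $I=[0,1]$ this assertion is independent of ZFC, provided a measurable cardinal is consistent.
3. For the same class of systems and sequentially upper semicontinuous compact-valued objectives in metrizable spaces, (BLP) is always solvable if and only if $|I|$ is less than the splitting number (Theorem 4.1).

For countably many metrizable or weakly compact factors, sequences already determine the topology. This fact underlies the fixed point theorem of Arino, Gautier and Penot [8], and our gain concerns uncountable products. Some restriction on the sets is necessary: Barroso, Kalenda and Rebouças [9] constructed a sequentially continuous self-map of a compact convex set without fixed points.

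The closest earlier results are those of Mazur [10], Noble [11] and Balcar and Hušek [12] on the automatic continuity of sequentially continuous functions on products. They do not apply to $A_i$ and $G_i$, because a sequentially closed graph need not be closed even for $\aleph_1$ factors. Theorem 3.1 supplies the missing statement, which concerns pairs of disjoint sequentially open sets. Its proof follows the plan by which Balcar, Główczyński and Jech [13] and Balcar, Jech and Pazák [14] obtain submeasures from the sequential topology of a Boolean algebra. Those results assume the countable chain condition, which fails here, and Lemma 3.1 takes its place. The counterexample in Theorem 3.3 adapts Klee's idea [15] of moving points along a closed ray.

## 2 Preliminaries

All topological spaces are Hausdorff. A subset $O$ of a space $M$ is *sequentially open* if every sequence converging to a point of $O$ is eventually in $O$. These sets form the *sequential topology*, whose closure operator we denote by $\operatorname{scl}$. A multivalued map on $M$ is *sequentially* upper semicontinuous (u.s.c.), lower semicontinuous (l.s.c.) or continuous if it has that property for this topology on $M$. A multivalued map is *compact* if its values lie in one compact subset of its target.

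A space is *Fréchet* if every point in the closure of a set is the limit of a sequence from that set. Compact Fréchet spaces are sequentially compact. We call a space *basic* if it is metrizable or homeomorphic to a weakly compact subset of a Banach space. Countable products of basic spaces are Fréchet. Indeed, by [16] they embed in $\Sigma$-products of metrizable spaces, and these are Fréchet [11].

We identify the power set $\mathcal P(\Gamma)$ with $\{0,1\}^\Gamma$. Thus $B_n\to\emptyset$ means that each point lies in only finitely many $B_n$. A *continuous submeasure* is a monotone subadditive function $\nu:\mathcal P(\Gamma)\to[0,\infty)$ such that $\nu(B_n)\to0$ whenever $B_n\to\emptyset$. The set $\Gamma$, or its cardinal, is *submeasurable* if it carries a nonzero continuous submeasure that vanishes on singletons. This property passes to larger cardinals.

Such a submeasure is sequentially continuous but not continuous. By Mazur's theorem [10], a real function of this kind on $\{0,1\}^\Gamma$ can exist only if there is a weakly inaccessible cardinal $\le|\Gamma|$. In particular, $\aleph_1,\aleph_2,\dots,\aleph_\omega$ are not submeasurable. We write $\mathfrak c=2^{\aleph_0}$. Standard facts of general topology are taken from [17].

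**Lemma 2.1** *Let $L$ be a compact Fréchet space and let $P\subseteq M\times L$ be sequentially open. For each closed $N\subseteq L$, the set $\{m:\{m\}\times N\subseteq P\}$ is sequentially open. Consequently, $P$ is a union of sets $O\times V$ with $O$ sequentially open and $V$ open.*

*Proof* Suppose $m_n\to m$, $v_n\in N$ and $(m_n,v_n)\notin P$. A subsequence of $(v_n)$ converges to some $v\in N$, and $(m,v)\notin P$. This proves the first assertion. If $(m,v)\in P$, the section of $P$ over $m$ is open in $L$. Apply the first assertion to a closed neighborhood of $v$ inside this section. □

**Theorem 2.1** [18] *A compact u.s.c. map with nonempty closed convex values from a nonempty convex subset of a locally convex space into itself has a fixed point.*

The next lemma is a version of the argument of [5]. We prove it in the form we need.

**Lemma 2.2** *Let $K_i\subseteq X_i$ and $L_i\subseteq Y_i$ be compact, and put $C=\prod_i(K_i\times L_i)$. For each $i\in I$, assume that*

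(i) *$A_i:W\multimap K_i$ is u.s.c. and $T_i:W\multimap L_i$ is continuous, both with nonempty closed convex values;*

(ii) *$P_i:C\multimap L_i$ has open graph in $C\times L_i$, and $y_i\notin\operatorname{co}P_i(w)$ for all $w\in C$.*

*Then some $w\in C$ satisfies $x_i\in A_i(w)$, $y_i\in T_i(w)$ and $T_i(w)\cap P_i(w)=\emptyset$ for all $i$.*

*Proof* The set $\Phi$ of fixed points of $\prod_i(A_i\times T_i)$ is compact. Suppose the conclusion fails. By (ii) and lower semicontinuity, $\Phi$ is covered by finitely many open sets $U_k\subseteq W$, with associated indices $i_k$ and closed convex sets $D_k\subseteq E'_{i_k}$, such that
$$T_{i_k}(w)\cap D_k\ne\emptyset\quad(w\in\overline{U_k}),\qquad D_k\cap L_{i_k}\subseteq P_{i_k}(w)\quad(w\in\overline{U_k}\cap C).$$
On $\Omega_i=\bigcup\{U_k:i_k=i\}$ put
$$B_i(w)=\operatorname{co}\bigcup\{T_i(w)\cap D_k:\ i_k=i,\ w\in\overline{U_k}\},$$
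and elsewhere put $B_i(w)=T_i(w)$. These are nonempty compact convex subsets of $T_i(w)$.

The graph of $B_i$ is closed. Over points outside $\Omega_i$, this follows from $B_i\subseteq T_i$. Over points of $\Omega_i$, pass to a subnet on which the set of indices $k$ is constant and the points and coefficients of the convex combinations converge.

By Theorem 2.1, $\prod_i(A_i\times B_i)$ has a fixed point $w$. It lies in $\Phi$, hence in some $\Omega_i$. Then $y_i\in B_i(w)\subseteq\operatorname{co}P_i(w)$, a contradiction. □

## 3 Existence results for systems of variational inclusions under sequential hypotheses

We begin with two lemmas on power sets. Let $\mathfrak N$ be the collection of sequentially open families $\mathcal U\subseteq\mathcal P(\Gamma)$ with $\emptyset\in\mathcal U$. If $\mathcal U\in\mathfrak N$ and $\mathcal F\subseteq\mathcal U$ is finite, then
$$\{D:\ S\cup D\in\mathcal U\text{ for all }S\in\mathcal F\}\in\mathfrak N.\tag{1}$$
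Given sets $D_{l,c}\subseteq\Gamma$, where $l\ge1$ and $1\le c\le k$, a *selection* is a finite union of the form $D_{1,c_1}\cup\dots\cup D_{m,c_m}$.

**Lemma 3.1** *Suppose $B\subseteq D_{l,1}\cup\dots\cup D_{l,k}$ for every $l$. Then for each $\mathcal U\in\mathfrak N$ there is a selection $S$ with $B\setminus S\in\mathcal U$.*

*Proof* List the $k$-element subsets of $\mathbb N$ as $F_1,F_2,\dots$. Choose maps $c_l:\mathbb N\to\{1,\dots,k\}$ with $c_l$ bijective on $F_l$, and put
$$C_n=B\setminus\bigcup_{l\ge1}D_{l,c_l(n)}.$$
For each $l$ we have $\bigcap_{n\in F_l}C_n=\emptyset$. Thus no point lies in $k$ of the sets $C_n$, and $C_n\to\emptyset$. Fix $n$ with $C_n\in\mathcal U$. The sets $B\setminus\bigcup_{l\le m}D_{l,c_l(n)}$ converge to $C_n$ as $m\to\infty$, so one of them belongs to $\mathcal U$. □

**Lemma 3.2** *If $\Gamma$ is not submeasurable, every $\mathcal U\in\mathfrak N$ has five members whose union contains all but countably many points of $\Gamma$.*

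*Proof* Write $\mathcal U^k$ for the family of sets that can be covered by $k$ members of $\mathcal U$, repetitions allowed. We first show that
$$\text{for each }\mathcal U\in\mathfrak N\text{ there is }\mathcal V\in\mathfrak N\text{ with }\mathcal V\subseteq\mathcal U\text{ and }\mathcal V^{15}\subseteq\mathcal U^5.\tag{2}$$

Suppose (2) fails for $\mathcal U$. Using (1), choose sets $B_{n,c}$, $1\le c\le15$, by induction on $n$ so that

- $B_n:=\bigcup_cB_{n,c}$ does not belong to $\mathcal U^5$;
- every finite union of sets $B_{n,c}$ with distinct first indices belongs to $\mathcal U$.

Let $B$ be the set of points lying in infinitely many $B_n$. Then $B_n\setminus B\to\emptyset$. Also, for each $m$, the sets $B\setminus\bigcup_{m<n\le m'}B_n$ tend to $\emptyset$ as $m'\to\infty$. By (1), there are consecutive finite intervals $N_1,N_2,\dots$ of integers such that the sets
$$R_l=B\setminus\bigcup_{n\in N_l}B_n$$
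satisfy $R_1\cup\dots\cup R_l\in\mathcal U$ for every $l$. Put $R=\bigcup_lR_l$. Since $R\setminus(R_1\cup\dots\cup R_l)\to\emptyset$, we have $R\in\mathcal U^2$.

For each $l$, the fifteen sets $D_{l,c}=\bigcup_{n\in N_l}B_{n,c}$ cover $B\setminus R$. All their selections belong to $\mathcal U$, so Lemma 3.1 gives $B\setminus R\in\mathcal U^2$. Hence $B\in\mathcal U^4$, and $B_n\in\mathcal U^5$ for large $n$. This contradiction proves (2).

Start from $\mathcal U_1=\mathcal U$ and apply (2) repeatedly to obtain $\mathcal U_2,\mathcal U_3,\dots$. Put $\mathcal W_0=\mathcal P(\Gamma)$ and $\mathcal W_n=\mathcal U_n^5$. These families decrease and are closed under taking subsets. A union of three members of $\mathcal W_{n+1}$ lies in $\mathcal W_n$. As in the usual metrization argument, define
$$g(B)=\inf\{2^{-n}:B\in\mathcal W_n\},\qquad \nu(B)=\inf\Big\{\sum_{r=1}^m g(C_r):B\subseteq\bigcup_{r=1}^m C_r\Big\}.$$

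We claim that $g(\bigcup_{r\le m}C_r)\le2a$, where $a=\sum_{r\le m}g(C_r)$. This is clear if $a=0$ or $m=1$. Otherwise split the list into an initial part, one set, and a final part, the two parts each having sum at most $a/2$. By induction on $m$, each of the three unions has $g\le a$, and the claim follows.

Thus $\nu\le g\le2\nu$. The function $\nu$ is monotone and subadditive. It is a continuous submeasure, because a sequence tending to $\emptyset$ is eventually in each $\mathcal U_n$.

Any sequence of distinct singletons tends to $\emptyset$, so $\Gamma_0=\{\gamma:\nu(\{\gamma\})>0\}$ is countable. The continuous submeasure $B\mapsto\nu(B\setminus\Gamma_0)$ vanishes on singletons and is therefore zero. Hence $g(\Gamma\setminus\Gamma_0)=0$, and $\Gamma\setminus\Gamma_0\in\mathcal U^5$. □

**Theorem 3.1** *Let $\Gamma$ be a set that is not submeasurable, and let $M=\prod_{\gamma\in\Gamma}M_\gamma$ be a product whose countable subproducts are Fréchet. If $O,O'\subseteq M$ are disjoint and sequentially open, then $O\cap\overline{O'}=\emptyset$. Equivalently, $\operatorname{scl}O'=\overline{O'}$ for every sequentially open $O'$. The same holds in every image of $M$ under a closed continuous surjection.*

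*Proof* For $a,b\in M$ and $B\subseteq\Gamma$, let $[a,b;B]$ be the point equal to $b$ on $B$ and to $a$ elsewhere. It depends continuously on $B$.

For $a\in O$ and $b\in M$, the family $\{B:[a,b;B]\in O\}$ belongs to $\mathfrak N$. By (1) and Lemma 3.2, we can successively choose sets $D_{l,c}(a,b)$, $1\le c\le5$, such that $\bigcup_cD_{l,c}(a,b)$ has countable complement for each $l$, and
$$[a,b;S]\in O\quad\text{for every selection }S\text{ of these sets}.\tag{3}$$
Let $\Gamma(a,b)$ be the union of these complements. It is countable.

Suppose $p\in O\cap\overline{O'}$. For each finite $F\subseteq\Gamma$, choose a countable set $Q_F\subseteq O'$ whose projection to the coordinates in $F$ has $p|_F$ in its closure. By closing off in countably many steps, choose a countable $\Delta\subseteq\Gamma$ such that
$$\Gamma([p,b;F],b)\subseteq\Delta$$
whenever $F,F'\subseteq\Delta$ are finite, $b\in Q_{F'}$ and $[p,b;F]\in O$.

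Let $Q$ be the union of the sets $Q_F$ over finite $F\subseteq\Delta$. The point $p|_\Delta$ lies in the closure of the projection of $Q$. By the Fréchet property, there are $b^n\in Q$ with $[p,b^n;\Delta]\to p$. Fix $b\in Q$ with $[p,b;\Delta]\in O$, and put
$$\mathcal U'=\{B:[b,p;B]\in O'\}\in\mathfrak N.$$

Let finite sets $F_n$ increase to $\Delta$. Then $[p,b;F_n]\to[p,b;\Delta]$, and every sequence $C_n\subseteq\Delta\setminus F_n$ tends to $\emptyset$. So there is a finite $F\subseteq\Delta$ such that $a:=[p,b;F]\in O$ and all subsets of $\Delta\setminus F$ belong to $\mathcal U'$. Since $\mathcal P(\Delta\setminus F)$ is compact and metrizable, Lemma 2.1 gives
$$\mathcal V:=\{B:B\cup C\in\mathcal U'\text{ for all }C\subseteq\Delta\setminus F\}\in\mathfrak N.$$

We have $\Gamma(a,b)\subseteq\Delta$. By Lemma 3.1, some selection $S$ of the sets $D_{l,c}(a,b)$ satisfies $(\Gamma\setminus\Delta)\setminus S\in\mathcal V$. Taking $C=(\Delta\setminus F)\setminus S$, we get $\Gamma\setminus(F\cup S)\in\mathcal U'$. Together with (3), this yields
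$$[a,b;S]=[b,p;\Gamma\setminus(F\cup S)]\in O\cap O',$$
a contradiction. The equivalent form follows by taking $O=M\setminus\operatorname{scl}O'$.

Finally, let $q:M\to M'$ be a closed continuous surjection, and let $O,O'\subseteq M'$ be disjoint and sequentially open. Then $q^{-1}O$ misses $\overline{q^{-1}O'}$, so $O$ misses $q(\overline{q^{-1}O'})=\overline{O'}$. □

We now come to the main existence theorem. For $J\subseteq I$, put $W_J=\prod_{j\in J}(X_j\times Y_j)$. Let $\tau_J$ be the product of the sequential topology of $W_J$ and the given topology of $W_{I\setminus J}$. Thus $\tau_\emptyset$ is the given topology of $W$, and $\tau_I$ is its sequential topology. Topological terms without a prefix refer to the given topology.

**Theorem 3.2** *Let $J\subseteq I$. For $j\in J$, let $Y_j$ be basic, and let $X_j$ be a product of basic spaces or the image of such a product under a perfect map. Assume that the total number of these basic spaces is not submeasurable. For each $i\in I$, let $K_i\subseteq X_i$ and $L_i\subseteq Y_i$ be compact, and assume that*

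(i) *$A_i$ is $\tau_J$-u.s.c., with nonempty closed convex values contained in $K_i$;*

(ii) *$T_i$ is $\tau_J$-continuous, with nonempty closed convex values contained in $L_i$;*

(iii) *$\{(w,v)\in W\times L_i:0\in G_i(w,v)\}$ is closed in $(W,\tau_J)\times L_i$;*

(iv) *$y_i\notin\operatorname{co}\{v\in Y_i:0\notin G_i(w,v)\}$ for every $w=(x,y)\in W$.*

*Then (SVIP) has a solution.*

*Proof* Write $\tau=\tau_J$. For a $\tau$-open set $O$, let $O^*$ be the $\tau$-interior of its $\tau$-closure. In every topology this operation preserves finite intersections of open sets. Hence
$$O\subseteq O^*,\qquad O_1^*\cap\dots\cap O_n^*\ne\emptyset\ \Longrightarrow\ O_1\cap\dots\cap O_n\ne\emptyset.\tag{4}$$

*Step 1. Each $O^*$ is open.* Products of perfect maps are perfect, so Theorem 3.1 applies to $W_J$. Let $w\in O^*$. Choose a rectangle $O_1\times O_2\subseteq O^*$ containing $w$, with $O_1\subseteq W_J$ sequentially open and $O_2\subseteq W_{I\setminus J}$ open. By Theorem 3.1, the set
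$$U=W_J\setminus\operatorname{scl}(W_J\setminus\operatorname{scl}O_1)$$
is open, and $O_1\subseteq U\subseteq\operatorname{scl}O_1$. Thus $U\times O_2$ is an open neighborhood of $w$ in the $\tau$-closure of $O$, and so it lies in $O^*$.

*Step 2. Each $T_i$ is continuous.* View $T_i$ as a $\tau$-continuous function into the space of nonempty closed subsets of $L_i$ with the Vietoris topology. This space is compact Hausdorff, hence regular. For each open subset $\mathcal O$ of it,
$$T_i^{-1}(\mathcal O)\subseteq T_i^{-1}(\mathcal O)^*\subseteq T_i^{-1}(\overline{\mathcal O}).$$
Step 1 and regularity give continuity.

*Step 3. Each $A_i$ contains a u.s.c. map with nonempty closed convex values.* For open convex $H\subseteq E_i$, the set $A_i^+(H)=\{w:A_i(w)\subseteq H\}$ is $\tau$-open. Define
$$\hat A_i(w)=\bigcap\{\overline H:\ H\subseteq E_i\text{ open and convex},\ w\in A_i^+(H)^*\}.\tag{5}$$
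This set is closed and convex. It lies in $A_i(w)$ by (4) and the separation theorem.

If $H_1,\dots,H_n$ occur in (5), then (4) gives a point $w'$ with $A_i(w')\subseteq K_i\cap H_1\cap\dots\cap H_n$. By compactness of $K_i$, the set $\hat A_i(w)$ is nonempty.

The complement of the graph of $\hat A_i$ is the union of the sets $A_i^+(H)^*\times(E_i\setminus\overline H)$, which are open by Step 1. So $\hat A_i$ is closed and compact, hence u.s.c.

*Step 4. Local description of the violated inclusions.* Fix $i$, and let $w[u]$ denote $w$ with $y_i$ replaced by $u$. For relatively open $N,V\subseteq L_i$, let $O_i(N,V)$ be the $\tau$-interior of
$$\{w:\ 0\notin G_i(w[u],v)\text{ for all }u\in N,\ v\in V\}.$$
These sets have two properties.

(a) *If $y_i,v\in L_i$ and $0\notin G_i(w,v)$, then $w\in O_i(N,V)$ for all sufficiently small open neighborhoods $N$ of $y_i$ and $V$ of $v$ in $L_i$.*

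By (iii), there are a $\tau$-open rectangle $O=O_1\times O_2\ni w$ and a neighborhood $V$ of $v$ such that $0\notin G_i$ on $O\times V$. It suffices to find $N$ such that $w'[u]\in O$ for all $u\in N$ and all $w'$ in some $\tau$-neighborhood of $w$. For $i\notin J$, this follows from the definition of the product topology. For $i\in J$, apply Lemma 2.1 to the sequentially open set $\{(m,u)\in W_J\times L_i:m[u]\in O_1\}$.

(b) *If $\bigcap_{k\le n}O_i(N_k,V_k)^*\ne\emptyset$, $u\in\bigcap_{k\le n}N_k$ and $v_k\in V_k$, then $u\notin\operatorname{co}\{v_1,\dots,v_n\}$.*

By (4), there is $w'\in\bigcap_kO_i(N_k,V_k)$. Then $0\notin G_i(w'[u],v_k)$ for all $k$, and we apply (iv) at $w'[u]$.

*Step 5. Conclusion.* On $C=\prod_i(K_i\times L_i)$ define
$$P_i(w)=\bigcup\{V:\ w\in O_i(N,V)^*\text{ for some }N\ni y_i\}.$$
The graph of $P_i$ is open in $C\times L_i$ by Step 1, and $y_i\notin\operatorname{co}P_i(w)$ by (b). Lemma 2.2 gives $w\in C$ with $x_i\in\hat A_i(w)\subseteq A_i(w)$, $y_i\in T_i(w)$ and $T_i(w)\cap P_i(w)=\emptyset$ for all $i$. By (a), $P_i(w)$ contains every $v\in L_i$ with $0\notin G_i(w,v)$. Hence $w$ solves (SVIP). □

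*Remark 3.1* Theorem 3.1 of [1] follows by taking $J=\emptyset$, which places no restriction on $I$, $X_i$ or $Y_i$. A closed $G_i$ satisfies (iii). If $G_i(w,\cdot)$ is $\{0\}$-quasiconvex-like, then $\{v:0\notin G_i(w,v)\}$ is convex, and $0\in G_i(w,y_i)$ gives (iv). The case $J=\emptyset$ is already covered by the classical Lemma 2.2. The new content lies in the choice $J\neq\emptyset$.

We call a system **sequential** if, for each $i\in I$,

(H1) $A_i$ is compact and sequentially u.s.c., with nonempty closed convex values;

(H2) $T_i$ is compact and sequentially continuous, with nonempty closed convex values;

(H3) $\{(w,v):0\in G_i(w,v)\}$ is sequentially closed in $W\times Y_i$;

(H4) condition (iv) of Theorem 3.2 holds.

**Corollary 3.1** *If all $X_i$ and $Y_i$ are basic and $I$ is not submeasurable, then every sequential system has a solution.*

*Proof* Take $J=I$ in Theorem 3.2. Condition (iii) follows from (H3) and Lemma 2.1. □

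*Remark 3.2* Only the relation $0\in G_i(w,v)$ enters the hypotheses, and every relation on $W\times Y_i$ can be written in this form. So Corollary 3.1 also covers the following problems, of the types studied in [1], when (H4) is assumed for the relation in question.

- For the disclusion $0\notin G_i(w,v)$, (H3) holds if $G_i$ has sequentially open graph.
- For $H_i(w,v)\subseteq G_i(w,v)$, with $H_i:W\times Y_i\multimap Z_i$, (H3) holds if $Z_i$ is metrizable, $H_i$ is sequentially l.s.c. and $G_i$ has sequentially closed graph.

Theorem 3.2 is also of use for a single index.

**Corollary 3.2** *Let $X$ be a nonempty compact convex subset of a locally convex space. Suppose $X$ is a continuous image of a product of compact basic spaces whose number is not submeasurable. Then every sequentially u.s.c. map $X\multimap X$ with nonempty closed convex values has a fixed point.*

*Proof* Take $I=J=\{1\}$, let $Y_1$ be a point, and put $G_1\equiv\{0\}$. □

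For instance, $X$ may be the weak* unit ball of $\ell_\infty(\Gamma)$ with $\Gamma$ not submeasurable.

Step 2 shows that (H2) forces continuity in the setting of Corollary 3.1. In contrast, (H1) and (H3) are strictly weaker than their topological forms.

*Example 3.1* Let $|I|=\aleph_1$ and $X_i=Y_i=T_i(w)=[0,1]$. Let $\Sigma$ be the set of $w$ for which only countably many $y_j$ are nonzero. It is sequentially closed and dense in $W$. Put
$$A_i(w)=[0,1],\quad G_i(w,v)=\mathbb R\qquad(w\in\Sigma),$$
$$A_i(w)=\{y_i\},\quad G_i(w,v)=[v-y_i,\infty)\qquad(w\notin\Sigma).$$
Conditions (H1)–(H4) hold. However, $A_i$ is not u.s.c., and the set in (H3) is dense and not closed. The set of $w$ at which the $i$th inclusion fails for some $v$ is nonempty and has empty interior. So neighborhood conditions of the kind used in [7] fail as well.

For compact metrizable sets, the restriction on $I$ can be relaxed to one that is also necessary.

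**Theorem 3.3** *For a nonempty set $I$, the following are equivalent.*

(i) *Every sequential system indexed by $I$, with all $X_i$ and $Y_i$ compact and metrizable, has a solution.*

(ii) *Every sequentially continuous function $[0,1]^I\to[0,1]^I$ has a fixed point.*

(iii) *The cardinal $\min\{|I|,\mathfrak c\}$ is not submeasurable.*

*Proof* (i)⇒(ii). Take $X_i=[0,1]$, let each $Y_i$ be a point, put $G_i\equiv\{0\}$, and let $A_i$ be the $i$th coordinate of the given function.

(ii)⇒(iii). Suppose (iii) fails. Then some subset $\Gamma$ of the Cantor set, with $|\Gamma|\le|I|$, carries a nonzero continuous submeasure $\nu$ vanishing on singletons. Every point of the Cantor set has neighborhoods whose traces on $\Gamma$ have arbitrarily small submeasure. By compactness, $\Gamma$ has finite partitions into sets of arbitrarily small submeasure.

The group $(\mathcal P(\Gamma),\triangle)$ is not totally bounded for the invariant pseudometric $\nu(B\triangle B')$. Otherwise its Hausdorff completion would be a compact abelian group of exponent two in which $\Gamma\ne0$. It would then have a continuous character $\chi$, with values $\pm1$, such that $\chi(\Gamma)=-1$. But $\chi=1$ on all sets of sufficiently small submeasure, and $\Gamma$ is a finite disjoint union of such sets.

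Hence there are $\varepsilon\in(0,1)$ and sets $B_0,B_1,\ldots\subseteq\Gamma$ with
$$\nu(B_n\triangle B_m)\ge\varepsilon\qquad(n\ne m).\tag{6}$$
On $[0,1]^\Gamma$ consider the pseudometric
$$d(a,b)=\inf\{t>0:\nu(\{\gamma:|a_\gamma-b_\gamma|>t\})\le t\}.$$
Pointwise convergence of a sequence implies convergence for $d$. The indicator functions $a^n$ of $B_n$ satisfy $d(a^n,a^m)\ge\varepsilon$ for $n\neq m$. Put
$$g(a)=\sum_{n\ge0}(n+2)\max\{0,\,1-3d(a,a^n)/\varepsilon\}.$$
This sum is locally finite for $d$. So $g$ is sequentially continuous and nonnegative, and $g(a^n)=n+2$.

Since $\Gamma$ is infinite, $I$ contains two disjoint copies of it. For $x\in[0,1]^I$, let $x',x''$ be its restrictions to these copies, and put $h(x)=g(x')+g(x'')$. Define a continuous path $r:[0,\infty)\to[0,1]^I$ that vanishes outside the two copies. On $[n,n+1]$ it runs along the two segments
$$(a^n,a^n)\longrightarrow(a^{n+1},a^n)\longrightarrow(a^{n+1},a^{n+1}).$$
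For $t\in[n,n+1]$, one of the two restrictions of $r(t)$ is $a^n$ or $a^{n+1}$. Hence $h(r(t))\ge n+2>t$.

The function $r\circ h$ is sequentially continuous. If $x$ were a fixed point, then $t=h(x)$ would satisfy $t=h(r(t))>t$. So (ii) fails.

(iii)⇒(i). If $|I|\le\mathfrak c$, use Corollary 3.1. We may therefore assume that $\mathfrak c$ is not submeasurable. Embed each $X_i$ and $Y_i$ affinely and homeomorphically in $[0,1]^{\mathbb N}\subseteq\mathbb R^{\mathbb N}$.

We use the notation of the proof of Theorem 3.2 with $J=I$, $K_i=X_i$ and $L_i=Y_i$. The following facts did not use the cardinality assumption: formula (4), properties (a) and (b), and the fact that $\hat A_i(w)$ is a nonempty compact convex subset of $A_i(w)$. We restrict $N$ and $V$ to the traces on $Y_i$ of a fixed countable base of $[0,1]^{\mathbb N}$.

Call a partition $\pi$ of $I$ *admissible* if it has at most $\mathfrak c$ classes, and $X_i=X_j$, $Y_i=Y_j$ whenever $i,j$ lie in one class. Such partitions exist, since $[0,1]^{\mathbb N}$ has only $\mathfrak c$ closed subsets. Countably many admissible partitions have an admissible common refinement.

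Let $W_\pi$ be the closed set of points of $W$ that are constant on the classes of $\pi$. It is a product of at most $\mathfrak c$ compact metrizable convex sets, and hence is separable [17]. Every point of $W$ lies in some $W_\pi$.

For sequentially open $O\subseteq W$ we have
$$\operatorname{scl}O=\bigcup_\pi\overline{O\cap W_\pi}.$$
Indeed, the right side contains $O$. By common refinement it contains the closure of each of its countable subsets, so it is sequentially closed. This gives one inclusion, and Theorem 3.1, applied in $W_\pi$, gives the other.

In particular, $W\setminus O^*=\operatorname{scl}(W\setminus\operatorname{scl}O)$ contains the closure of each of its countable subsets. Thus, for every countable $D\subseteq W$,
$$\text{each }w\in O^*\text{ has a neighborhood }U\text{ with }U\cap D\subseteq O^*.\tag{7}$$

Choose successively finer admissible partitions $\pi_n$ and countable dense sets $D_n\subseteq W_{\pi_n}$ as follows. If $i,j$ lie in one class of $\pi_{n+1}$, we require, for all $p\in D_n$ and all $N,V$, that
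$$\hat A_i(p)=\hat A_j(p),\qquad T_i(p)=T_j(p),\qquad p\in O_i(N,V)^*\iff p\in O_j(N,V)^*.\tag{8}$$
This is possible because the data in (8) take at most $\mathfrak c^{\aleph_0}=\mathfrak c$ values as $i$ varies.

Let $\pi$ be the coarsest common refinement of the $\pi_n$, and put $D=\bigcup_nD_n$. Any finitely many classes of $\pi$ lie in distinct classes of some $\pi_n$. Hence $D$ is dense in $W_\pi$.

For $w\in W_\pi$, with $U$ ranging over the open neighborhoods of $w$, define
$$A_i'(w)=\bigcap_U\overline{\operatorname{co}}\,\hat A_i(U\cap D),$$
$$P_i'(w)=\bigcup\{V:\ U\cap D\subseteq O_i(N,V)^*\text{ for some }U\text{ and some }N\ni y_i\}.$$
We check the hypotheses of Lemma 2.2 on $W_\pi$.

- The map $A_i'$ has closed graph and nonempty compact convex values. If $H\supseteq A_i(w)$ is open and convex, then (5) and (7) give $A_i'(w)\subseteq\overline H$. Therefore $A_i'(w)\subseteq A_i(w)$.
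- The restriction of $T_i$ to $W_\pi$ is continuous, by Steps 1 and 2 applied in $W_\pi$.
- The graph of $P_i'$ is open. Density of $D$ and (b) give $y_i\notin\operatorname{co}P_i'(w)$. By (a) and (7), $P_i'(w)$ contains every $v$ with $0\notin G_i(w,v)$.

By (8) and the density of $D$, the maps $A_i'$, $T_i|_{W_\pi}$ and $P_i'$ depend only on the class of $i$. Apply Lemma 2.2 on $W_\pi$, with one index for each class. The resulting point solves (SVIP). □

**Corollary 3.3** *Under the continuum hypothesis, statement (i) of Theorem 3.3 holds for every $I$. If Lebesgue measure extends to a countably additive measure on all subsets of $[0,1]$, it fails whenever $|I|\ge\mathfrak c$. Hence, if ZFC is consistent with a measurable cardinal, the statement for $I=[0,1]$ is independent of ZFC.*

*Proof* The cardinal $\aleph_1$ is not submeasurable, while such an extension makes $\mathfrak c$ submeasurable. The continuum hypothesis is consistent with ZFC. The existence of the extension is consistent relative to a measurable cardinal by Solovay's theorem [19]. □

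## 4 Applications to bilevel problems

In [1], bilevel problems are solved by showing that the feasible set is compact. For a sequential system this set need not be closed, and a different cardinal decides solvability.

The *splitting number* $\mathfrak s$ is the least cardinal $\kappa$ for which $\{0,1\}^\kappa$ is not sequentially compact. It satisfies $\aleph_1\le\mathfrak s\le\mathfrak c$ [20]. Every nonempty compact metrizable space is a continuous image of the Cantor set, so a product of fewer than $\mathfrak s$ such spaces is sequentially compact. Recall that $z\in B\subseteq Z_0$ is *efficient* if no $z'\in B$ satisfies $z-z'\in C_0\setminus\{0\}$.

**Theorem 4.1** *For a nonempty set $I$, the following are equivalent.*

(i) *$|I|<\mathfrak s$.*

(ii) *(BLP) has a solution whenever the system is sequential, all $X_i,Y_i$ are compact and metrizable, $C_0$ is a pointed closed convex cone in a metrizable topological vector space $Z_0$, and $f$ is sequentially u.s.c. with nonempty compact values.*

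*Proof* Assume (i). Then $I$ is not submeasurable. Otherwise, since $|I|\le\mathfrak c$, the construction of (6) would give a sequence in $\mathcal P(I)$ with no convergent subsequence. By Corollary 3.1, $\mathcal S\ne\emptyset$.

The set $\mathcal S$ is sequentially closed. To see this, let $w^n\in\mathcal S$ converge to $w$. Sequential upper semicontinuity gives $x_i\in A_i(w)$ and $y_i\in T_i(w)$. Each $v\in T_i(w)$ is the limit of points $v^n\in T_i(w^n)$, so (H3) gives $0\in G_i(w,v)$.

Since $W$ is sequentially compact, so is $\mathcal S$. Let $z^n\in f(w^n)$ with $w^n\in\mathcal S$. Along a subsequence, $w^n\to w\in\mathcal S$, and the distance from $z^n$ to the compact set $f(w)$ tends to zero. A further subsequence of $(z^n)$ converges to a point of $f(w)$. Hence $f(\mathcal S)$ is compact. Its sections $f(\mathcal S)\cap(z-C_0)$ are closed, so Zorn's lemma gives an efficient point.

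Now suppose $|I|\ge\mathfrak s$, and fix $i_0\in I$. Choose points $x^n\in[0,1]^I$, $n\ge1$, such that $x^n_{i_0}=1/n$ and their restrictions to $I\setminus\{i_0\}$ have no convergent subsequence. The set $R=\{x^n:n\ge1\}$ is sequentially closed.

Let $X_i=[0,1]$, let each $Y_i$ be a point, and put $G_i\equiv\{0\}$. Define $A_i(x)=[0,1]$ for $x\in R$, and $A_i(x)=\{1\}$ otherwise. This system is sequential, and its solution set consists of $R$ and the constant function $1$. For $f(x)=\{x_{i_0}\}$ and $C_0=[0,\infty)$ we get $f(\mathcal S)=\{1/n:n\ge1\}$, which has no efficient point. □

*Remark 4.1* Assume the continuum hypothesis, and consider sequential systems on compact metrizable sets. By Corollary 3.3, (SVIP) is then solvable for every index set. By Theorem 4.1, (BLP) is always solvable exactly when the index set is countable.
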